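# A Short Proof of the Mistake Bound for Online Voltage Control Under Uncertain Grid Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeh, Yu, Shi, and Wierman showed that a robust predictive controller, driven by a competitive nested convex body chasing algorithm, violates the voltage limits of an unknown distribution grid a bounded number of times. Their theorem assumes linearized power flow, bounded noise, a compact convex set of models, and sufficient reactive power capacity. It also requires that the controller relax its safety constraint only when that constraint is infeasible. Under the same hypotheses, we prove the theorem from one inequality: a violation caused by a feasible control step forces the next model estimate to move by more than the robustness margin. The proof needs no general theory of online robust control, and it halves the leading constant in the bound on violations after the initial state. The same inequality bounds the total size of the violations that follow the first control step. For projection-based estimators, it also gives a mistake bound with no explicit dependence on the dimension.

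## I. Introduction

Keeping bus voltages in a safe range is a basic duty of a distribution grid operator. Inverters can help by adjusting their reactive power, but the effect of an adjustment depends on a network topology that the operator may know only roughly. Yeh, Yu, Shi, and Wierman [1], extending their conference paper [2], handle this by learning and controlling at once. A nested convex body chasing (NCBC) algorithm picks a model that explains all measurements so far, and a predictive controller acts on that model with a safety buffer. Their main result [1, Theorem 1] bounds the number of voltage violations by

$$
\frac{2\gamma D}{\rho}+1, \tag{1}
$$

where $\gamma$ is the competitive ratio of the chasing algorithm, $D$ is the diameter of the parameter set, and $\rho$ is the controller's robustness margin.

The proofs of this guarantee that we know of [1], [2] go through the framework of Ho, Le, Doyle, and Yue [3]. They parametrize a family of dynamics and disturbance sequences, characterize its consistent sets, show that the controller is a robust oracle, and then invoke a general mistake theorem [3, Theorem 2.9 in the arXiv version]. That theorem is itself proved by cutting time into blocks on which the estimate stays within $\rho/2$ of an anchor, bounding the mistakes in each block, and counting the blocks. Blocks are useful when a controller needs many steps to recover from an error. The voltage controller needs only one, and we show that it can be analyzed one step at a time.

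Our argument has clear antecedents. Letting a later consistent estimate stand in for the true system is an idea of [3]. The closest argument we know is that of Yu, Gupta, and Wierman [4]. In a stability proof for time-varying linear systems, they rewrite each transition using the next estimate, and they bound the number of large updates by the path length of the estimates. We observe that these two moves suffice to count the violations of the controller in [1].

An older line of work counts corrections through the decrease of the squared distance to a solution. It includes the relaxation method [5], the perceptron bound [6], and Yakubovich's finitely convergent algorithms for adaptive control [7]. We borrow this device for a corollary, but the main proof does not use it.

### A. Contributions

All results concern the linear model of Section II, Assumptions 1–3, and the controller that uses slack only upon infeasibility.

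1. We give a self-contained proof of [1, Theorem 1], with $\gamma D/\rho+1$ in place of (1). One argument covers both known and unknown noise levels. From [1] we keep the short feasibility check and a Cauchy–Schwarz estimate, and we prove both here. The parametrization, the consistency lemma, the worst-case optimization in the robustness proof, and the theorem of [3] are not needed.
2. We bound the total size of the violations after the first control step. For estimators that project onto a consistent set, we also obtain the mistake bound $D^2/\rho^2+1$, even if they keep only the latest observation.

## II. Model

We use the linearized model of [1] for a radial network with $n$ buses besides the substation. The squared voltage magnitudes obey

$$
v(t+1)=X^\star q(t)+v^{\mathrm{par}}(t),\qquad t\ge 0 .
$$

The unknown symmetric matrix $X^\star$ encodes the topology and the line reactances, and $v^{\mathrm{par}}(t)\in\mathbb R^n$ collects all exogenous effects. The controllable reactive injection $q(t)$, written $q^c(t)$ in [1], lies in a box $[\underline q,\overline q]$ for every $t\ge0$. With $u(t)=q(t)-q(t-1)$ and $w(t)=v^{\mathrm{par}}(t)-v^{\mathrm{par}}(t-1)$,

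$$
v(t+1)=v(t)+X^\star u(t)+w(t),\qquad t\ge1 .
$$

Every action that respects the injection limits has $\|u\|_2\le Q:=\|\overline q-\underline q\|_2$.

The initial data $v(1)$ and $q(0)$ are given. As in [1], the goal is to have $v(t)\in[\underline v,\overline v]$ for $t\ge2$, and a *mistake* is a time $t\ge 2$ at which this fails. Define

$$
g(v):=\max_i\,\max\{v_i-\overline v_i,\ \underline v_i-v_i\}.
$$

Then $v$ violates the limits exactly when $g(v)>0$, and $g(v)\le-k$ means $\underline v+k\mathbf 1\preceq v\preceq\overline v-k\mathbf 1$. Directly from the definition,

$$
g(v)\le g(v')+\|v-v'\|_\infty . \tag{2}
$$

## III. Robust Online Voltage Control

This section restates the algorithm and hypotheses of [1] and then gives the bound.

### A. Algorithm

The inputs include sets $\mathcal X$ and $\mathcal V^{\mathrm{par}}$ and constants $\overline\eta,\epsilon>0$, all described in Section III-B, and a weight $\delta>0$. A parameter is a pair $\theta=(X,\eta)$ consisting of a symmetric matrix and a noise level, with Euclidean norm

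$$
\|(X,\eta)\|:=\Big(\delta^2\eta^2+\sum_{i\le j}X_{ij}^2\Big)^{1/2}.
$$

The algorithm has two variants, according to whether the true noise level $\eta^\star$ is known. We treat them together with the following notation.

| | parameter set $K$ | $\kappa$ | dimension $m$ |
|---|---|---|---|
| $\eta^\star$ unknown | $\mathcal X\times[0,\overline\eta]$ | $1/\delta$ | $1+n(n+1)/2$ |
| $\eta^\star$ known | $\mathcal X\times\{\eta^\star\}$ | $0$ | $n(n+1)/2$ |

Set

$$
D:=\operatorname{diam}K,\qquad \rho:=\frac{\epsilon}{\kappa+Q}.
$$

This gives the two margins of [1], namely $\delta\epsilon/(1+\delta Q)$ and $\epsilon/Q$. The second presupposes $Q>0$.

The parameters that explain the transition from time $t$ to time $t+1$ form the closed convex set

$$
C_t:=\left\{(X,\eta)\in K\ \middle|\
\begin{aligned}
&\|v(t+1)-v(t)-Xu(t)\|_\infty\le\eta,\\
&v(t+1)-Xq(t)\in\mathcal V^{\mathrm{par}}
\end{aligned}\right\}.
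$$

**Algorithm 1** (from [1]). Set $P_1=K$. For $t=1,2,\dots$:

1. Obtain $\theta_t=(X_t,\eta_t)\in P_t$ from the NCBC algorithm.
2. Choose $u(t)$ to minimize a quadratic cost subject to $q(t-1)+u\in[\underline q,\overline q]$ and
$$
g\big(v(t)+X_tu\big)\le-\eta_t-\rho\,(\kappa+\|u\|_2). \tag{3}
$$
If this program is infeasible, add a slack $\xi\ge0$ to the right side of (3), add $\beta\xi^2$ to the cost, and solve again.
3. Apply $u(t)$, observe $v(t+1)$, and set $P_{t+1}=P_t\cap C_t$.

The cost is $\|v(t)+X_tu-v^{\mathrm{nom}}\|_{P_v}^2+\|u\|_{P_u}^2$, with $P_v,P_u\succeq0$, and the slack weight is $\beta>0$. Neither enters the proof. We call step $t$ *feasible* if the program without slack is feasible. The pseudocode of [1] displays only the program with slack, but the discussion after its Theorem 1 requires the order given here.

An NCBC algorithm started at $\theta_0\in K$ has competitive ratio $\gamma=\gamma(m)$ if

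$$
\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|\le\gamma\operatorname{dist}(\theta_0,P_T)\quad\text{for all }T .
$$

We use only the consequence

$$
\sum_{t\ge1}d_t\le\gamma D,\qquad\text{where } d_t:=\|\theta_{t+1}-\theta_t\| . \tag{4}
$$

This also holds under the definition in [1], whose benchmark $\max_{\theta\in K}\operatorname{dist}(\theta,\bigcap_tP_t)$ is again at most $D$.

### B. Assumptions

**Assumption 1.** For some $\eta^\star\in[0,\overline\eta]$, we have $\|w(t)\|_\infty\le\eta^\star$ for all $t\ge 1$.

**Assumption 2.** $X^\star\in\mathcal X$, where $\mathcal X$ is a known compact convex set of positive semidefinite matrices with nonnegative entries.

**Assumption 3.** The set $\mathcal V^{\mathrm{par}}$ is compact and convex and contains every $v^{\mathrm{par}}(t)$. For each $z\in\mathcal V^{\mathrm{par}}$ and $X\in\mathcal X$, some $q\in[\underline q,\overline q]$ satisfies $g(Xq+z)\le-\overline\eta-\epsilon$.

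These assumptions place $\theta^\star:=(X^\star,\eta^\star)$ in every $C_t$. The nested compact convex sets $P_t$ are therefore nonempty, and the algorithm is well defined.

### C. Main result

**Theorem 1 (Main Result).** *Suppose Assumptions 1–3 hold and the NCBC algorithm has competitive ratio $\gamma(m)$. Then either variant of Algorithm 1 makes at most*

$$
\frac{\gamma(m)}{\rho}\,D+1
$$

*mistakes. Here $D=\operatorname{diam}(\mathcal X\times[0,\overline\eta])$ if $\eta^\star$ is unknown, and $D=\operatorname{diam}(\mathcal X)$ if it is known. If step $t=1$ is feasible, the term $+1$ can be dropped.*

This contains both statements of [1, Theorem 1], with $\gamma(m)$ in place of $2\gamma(m)$.

The initial voltage $v(1)$ precedes any action and is not counted as a mistake. If one counts it anyway, Theorem 1 still yields (1) whenever the first step is feasible. It also yields (1) whenever $2\gamma D\ge\rho$, since $\lfloor x\rfloor+2\le2x+1$ for $x\ge1/2$. In the remaining case, (1) can be false under that convention, as Section V shows.

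## IV. Proofs

The idea is to compare the controller's prediction with the explanation that the *next* estimate gives for what happened.

*Proof of Theorem 1.* **Every step $t\ge2$ is feasible.** Since $\theta_t\in C_{t-1}$, the vector $z=v(t)-X_tq(t-1)$ lies in $\mathcal V^{\mathrm{par}}$. Take $q$ from Assumption 3 for $z$ and $X_t$, and let $u=q-q(t-1)$. Then

$$
g(v(t)+X_tu)=g(X_tq+z)\le-\overline\eta-\epsilon\le-\eta_t-\rho(\kappa+\|u\|_2),
$$

because $\eta_t\le\overline\eta$, $\|u\|_2\le Q$, and $\epsilon=\rho(\kappa+Q)$.

**A mistake after a feasible step moves the estimate by more than $\rho$.** Let step $t$ be feasible and write $u=u(t)$. Each row of the symmetric matrix $X_{t+1}-X_t$ uses each upper-triangular position at most once, so it has Euclidean length at most $d_t$. Also, $\eta_{t+1}\le\eta_t+\kappa d_t$ in both variants. Since $\theta_{t+1}\in C_t$, the triangle and Cauchy–Schwarz inequalities give

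$$
\begin{aligned}
\|v(t+1)-v(t)-X_tu\|_\infty
&\le\eta_{t+1}+\|(X_{t+1}-X_t)u\|_\infty\\
&\le\eta_t+d_t(\kappa+\|u\|_2).
\end{aligned}
$$

Adding (3) and using (2),

$$
\boxed{\,g(v(t+1))\le(d_t-\rho)\,\big(\kappa+\|u(t)\|_2\big).\,} \tag{5}
$$

Thus $g(v(t+1))>0$ forces $d_t>\rho$.

**Counting.** By (4), at most $\gamma D/\rho$ steps have $d_t>\rho$. Only step $t=1$ can be infeasible, and it accounts for at most one further mistake. ∎

Inequality (5) also controls the size of the mistakes. Let $M:=\{t\ge3: g(v(t))>0\}$ be the set of mistakes other than a possible one at $t=2$.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

*(a) In the setting of Theorem 1,*

$$
\sum_{t\in M}\Big(1+\frac{g(v(t))}{\epsilon}\Big)\le\frac{\gamma D}{\rho}.
$$

*(b) Replace the estimator in Algorithm 1 by the following rule. Start at any $\theta_1\in K$, and let $\theta_{t+1}$ be the point nearest to $\theta_t$ in a closed convex set $S_t$ with $\theta^\star\in S_t\subseteq C_t$. Then*

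$$
\sum_{t\in M}\Big(1+\frac{g(v(t))}{\epsilon}\Big)^2\le\frac{\|\theta_1-\theta^\star\|^2}{\rho^2}.
$$

*In particular, there are at most $D^2/\rho^2+1$ mistakes.*

*Proof.* For $t\ge2$, the only properties of the estimator used to derive (5) were $\theta_t\in C_{t-1}$ and $\theta_{t+1}\in C_t$. So (5) holds in both settings. If $t+1\in M$, then (5) and $0\le\kappa+\|u(t)\|_2\le\epsilon/\rho$ give

$$
d_t\ge\rho\Big(1+\frac{g(v(t+1))}{\epsilon}\Big). \tag{6}
$$

Summing (6) and applying (4) proves (a).

For (b), the optimality condition for projection onto $S_t$ gives $\langle\theta_t-\theta_{t+1},\theta^\star-\theta_{t+1}\rangle\le0$, in the inner product that induces $\|\cdot\|$. Hence

$$
d_t^2\le\|\theta_t-\theta^\star\|^2-\|\theta_{t+1}-\theta^\star\|^2 .
$$

This telescopes to $\sum_t d_t^2\le\|\theta_1-\theta^\star\|^2$. Squaring (6) and summing finishes the proof. ∎

The choice $S_t=P_{t+1}$ is the greedy projection rule, for which [1] uses the ratio $\gamma_{\mathrm{proj}}(m)=\pi(m-1)m^{m/2}$ derived from [8]. Part (b) replaces this factor by $D/\rho$, which is an improvement whenever $D/\rho<\gamma_{\mathrm{proj}}(m)$.

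One may also take $S_t$ to be $C_t$ intersected with any selection of earlier sets $C_s$. This includes the subsampled estimator implemented in [1], which keeps 20 recent and 80 random observations. It does not certify the simulations reported there, since they always allow slack and do not satisfy Assumption 3.

## V. Case Study

A network with one branch bus shows why the conventions in Theorem 1 matter. Use the known-noise variant with

- $\mathcal X=[1,1.1]$ and $X^\star=1.1$;
- $\mathcal V^{\mathrm{par}}=\{101\}$ and $\eta^\star=\overline\eta=\epsilon=1$;
- $[\underline v,\overline v]=[100,110]$, $[\underline q,\overline q]=[-1,1]$, and $q(0)=-1$;
- $P_v=0$, $P_u=10^4$, and $\beta=1$.

Assumptions 1–3 hold, with $q=1$ as the witness in Assumption 3. Run greedy projection from $X_1=1$. On nested intervals it moves monotonically, so $\gamma=1$. Since $D=0.1$ and $\rho=1/2$, we have $\gamma D/\rho=0.2$, and (1) equals $1.4$.

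The initial voltage is $v(1)=99.9$. At $t=1$ the injection limits require $0\le u\le2$, whereas (3) requires $99.9+u\ge101+u/2$, that is, $u\ge2.2$. The step is infeasible. In the program with slack, the pair $(u,\xi)=(0,1.1)$ is admissible and costs $1.21$. Therefore $0\le u(1)\le0.011$ and $99.9\le v(2)\le99.9121$.

Time $2$ is thus a mistake, so the term $+1$ in Theorem 1 cannot be dropped in general. Counting $v(1)$ as well would give two violations, which exceeds (1).

Finally, suppose slack were allowed at $t=2$, although that step is feasible. The pair $(0,1.1)$ is again admissible, so $|u(2)|\le0.011$ and $v(3)<100$. There would be mistakes at both $t=2$ and $t=3$, again exceeding (1). This confirms the need for the instruction in [1] to try the program without slack first.

## VI. Conclusion

Under the hypotheses of [1], the finite-mistake guarantee follows from inequality (5), which bounds the violation after a feasible step in terms of the next change in the estimate. Summing these changes gives the theorem with half the leading constant. Summing their squares gives a bound for projection estimators that involves no competitive ratio. The argument depends on linear dynamics and on the one-step recovery that Assumption 3 provides. It does not cover nonlinear power flow or hard ramp limits.
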